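\documentclass[10pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\def\bA{\bs A}\def\bB{\bs B}\def\bC{\bs C}\def\bG{\bs G}\def\bI{\bs I}
\def\bL{\bs L}\def\bR{\bs R}\def\bS{\bs S}\def\bU{\bs U}\def\bV{\bs V}
\def\bW{\bs W}\def\bX{\bs X}\def\bY{\bs Y}\def\bZ{\bs Z}
\def\ba{\bs a}\def\be{\bs e}\def\bu{\bs u}
\def\bx{\bs x}\def\by{\bs y}\def\bz{\bs z}\def\bzero{\bs 0}
\def\bXi{\bs\Xi}\def\bTheta{\bs\Theta}\def\btheta{\bs\theta}
\def\tXi{\widetilde{\bs\Xi}}\def\tTheta{\widetilde{\bs\Theta}}
\def\muhat{\widehat{\bs\mu}}\def\Sigmahat{\widehat{\bs\Sigma}}
\def\thetahat{\widehat{\bs\theta}}
\def\bartau{\bar\tau}
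\def\toD{\stackrel{\mathcal L}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf\large A Short Proof of the Limit Theorem for Multivariate Kurtosis with Monotone Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We consider the theorem of Yamada, Romer, and Richards that their kurtosis statistic for two-step monotone incomplete data is asymptotically normal when the population has finite eighth moments. We give a short proof that replaces all asymptotic expansions of the estimated mean and covariance matrix by an exact identity for the scaled residuals, make explicit the non-degeneracy condition on which the theorem depends, and obtain the null variance in a compact form.
\end{abstract}

\section{Introduction}
\label{introduction}

Longitudinal studies and surveys often lose subjects before all measurements have been taken, and the standard methods for the resulting data rest on multivariate normality; cf.\ Anderson (1957), Little and Rubin (2002), and Chang and Richards (2009). Tests of that assumption from incomplete data have been given by Yamada, Romer, and Richards (2015), Kurita and Seo (2022), and Gaigall and W\"ubbolding (2026).

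In this paper, the data are mutually independent observations
\begin{equation}
\label{sample}
\binom{\bX_1}{\bY_1},\ \ldots,\ \binom{\bX_n}{\bY_n},\ \bY_{n+1},\ \ldots,\ \bY_N.
\end{equation}
The first $n$, denoted by $\bZ_1,\ldots,\bZ_n$, are copies of a random vector $\bZ=\binom{\bX}{\bY}$ with $\bX\in\mathbb R^p$ and $\bY\in\mathbb R^q$, and the others are copies of $\bY$. This is the two-step monotone pattern with values missing completely at random.

Yamada, Romer, and Richards (2015), hereafter YRR, extended the kurtosis statistic of Mardia (1970) to the data (\ref{sample}). Their main result, Theorem 4.1, gives its limiting distribution when $E\|\bZ\|^8<\infty$. Their proof, the only one known to us, adapts the method that Henze (1994) used for complete data. It expands the covariance estimator and its inverse block by block, splits the two parts of the statistic into five and six sums, estimates these separately, and regroups the surviving terms. For related limit theory with complete data, see Klar (2002). Kurita and Seo (2022) use a perturbation method to find the mean and variance of another kurtosis measure for the data (\ref{sample}).

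Our proof rests on two observations. First, the scaled residuals reproduce the first two moments of the standardized population exactly, so a quadratic polynomial can be subtracted from the fourth powers in the statistic at the cost of a constant only. Second, for a suitable quadratic, the resulting sum is stationary in mean under the affine maps that carry observations to residuals. The residuals can therefore be replaced by the observations themselves, leaving a sum of independent variables. The only asymptotic property of the estimators that we need is that their errors are $O_p(N^{-1/2})$, and the only limit theorem that we need is the classical Central Limit Theorem.

The principle of correcting a statistic so that it becomes insensitive to estimated parameters goes back to Neyman (1959); see Randles (1982) for the zero-derivative criterion, and Bontemps and Meddahi (2005) and Bontemps (2019) for its use in moment tests. The residuals come from the regression factorization of Anderson (1957), which YRR also use. Our contribution is the observation that, for this statistic and for every population, the correction can be made exactly. The proof does not invoke any result of these papers.

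The paper is arranged as follows. We fix notation in Section \ref{prelim}, and in Section \ref{kurtosis} we define the statistic and prove the identity for the residuals. In Section \ref{distributions} we state the non-null and null limit theorems and revisit the numerical example of YRR. Appendix \ref{proofs} contains the proofs of the limit theorems. Appendix \ref{example}, on which nothing else depends, shows that a non-degeneracy condition cannot be avoided.

\section{Notation and preliminaries}
\label{prelim}

We use boldface for vectors and matrices, write $\bI_k$ for the $k\times k$ identity matrix, and take square roots of positive definite matrices to be positive definite. Put $d=p+q$, $\tau=n/N$, and $\bartau=1-\tau$. Let $\bar\bX$ and $\bar\bY_1$ be the averages of the $\bX_j$ and the $\bY_j$ over $j\le n$, let $\bar\bY$ be the average of all $N$ vectors $\bY_j$, and let
$$
\bA=\begin{pmatrix}\bA_{11}&\bA_{12}\\ \bA_{21}&\bA_{22}\end{pmatrix}
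=\sum_{j=1}^n\binom{\bX_j-\bar\bX}{\bY_j-\bar\bY_1}\binom{\bX_j-\bar\bX}{\bY_j-\bar\bY_1}'.
$$
Define
$$
\bB=\bA_{12}\bA_{22}^{-1},\qquad
\bR=\frac1n(\bA_{11}-\bB\bA_{21}),\qquad
\bS=\frac1N\sum_{j=1}^N(\bY_j-\bar\bY)(\bY_j-\bar\bY)'.
$$
In this notation, the estimators of $E\bZ$ and $\Cov(\bZ)$ used by YRR, which maximize the normal likelihood, are
\begin{equation}
\label{mle}
\muhat=\binom{\bar\bX+\bB(\bar\bY-\bar\bY_1)}{\bar\bY},\qquad
\Sigmahat=\begin{pmatrix}\bR+\bB\bS\bB'&\bB\bS\\ \bS\bB'&\bS\end{pmatrix}.
\end{equation}

As in the theorem of YRR, we assume that
\begin{equation}
\label{standard}
E\bZ=\bzero,\qquad \Cov(\bZ)=\bI_d,\qquad E\|\bZ\|^8<\infty.
\end{equation}
We work on the event that $\bA$ is positive definite, on which $\bR$ and $\bS$ are positive definite also. By Chebyshev's inequality, $n^{-1}\bA\to\bI_d$ in probability. Hence this event has probability tending to one, and it is immaterial how the statistics are defined outside it.

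\section{Kurtosis and scaled residuals with monotone incomplete data}
\label{kurtosis}

\subsection{The kurtosis statistic}

Let $c_1,c_2>0$ be non-random weights, which may vary with $n$ and $N$. The statistic of YRR is
\begin{equation}
\label{b}
\begin{aligned}
b_{2,p,q}={}&\frac{c_1}{N}\sum_{j=1}^n\big[(\bZ_j-\muhat)'\Sigmahat^{-1}(\bZ_j-\muhat)\big]^2\\
&+\frac{c_2}{N}\sum_{j=n+1}^N\big[(\bY_j-\bar\bY)'\bS^{-1}(\bY_j-\bar\bY)\big]^2.
\end{aligned}
\end{equation}
YRR require that $c_1=O(\tau)$, $c_2=O(\bartau)$, and that neither weight tend to zero. We require only that the weights be bounded.

\subsection{An exact property of the scaled residuals}

For $j\le n$, let $\be_j=\bX_j-\bar\bX-\bB(\bY_j-\bar\bY_1)$ be the least squares residual of $\bX_j$ on $\bY_j$. Define the scaled residuals
$$
\bU_j=\bR^{-1/2}\be_j\quad(j\le n),\qquad
\bV_j=\bS^{-1/2}(\bY_j-\bar\bY)\quad(j\le N),
$$
and put $\bW_j=\binom{\bU_j}{\bV_j}$ for $j\le n$. Block multiplication and (\ref{mle}) give
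\begin{equation}
\label{L}
\Sigmahat=\bL\bL',\quad \bZ_j-\muhat=\bL\bW_j,\quad\text{where}\quad
\bL=\begin{pmatrix}\bR^{1/2}&\bB\bS^{1/2}\\ \bzero&\bS^{1/2}\end{pmatrix}.
\end{equation}
Consequently,
\begin{equation}
\label{bresid}
Nb_{2,p,q}=c_1\sum_{j=1}^n\|\bW_j\|^4+c_2\sum_{j=n+1}^N\|\bV_j\|^4.
\end{equation}

\begin{lemma}
\label{exact}
For every polynomial $h(\bx,\by)$ of degree at most two,
$$
\sum_{j=1}^n h(\bU_j,\bV_j)+\sum_{j=n+1}^N h(\bzero,\bV_j)
=n\,Eh(\bX,\bY)+(N-n)\,Eh(\bzero,\bY).
$$
\end{lemma}

\begin{proof}
We have $\sum\be_j=\bzero$ and $\sum\be_j(\bY_j-\bar\bY_1)'=\bA_{12}-\bB\bA_{22}=\bzero$, and so $\sum\be_j\be_j'=\sum\be_j(\bX_j-\bar\bX)'=n\bR$. Since $\bV_j=\bS^{-1/2}(\bY_j-\bar\bY_1)+\bS^{-1/2}(\bar\bY_1-\bar\bY)$, it follows that
$$
\sum_{j=1}^n\bU_j=\bzero,\qquad \sum_{j=1}^n\bU_j\bV_j'=\bzero,\qquad \sum_{j=1}^n\bU_j\bU_j'=n\bI_p.
$$
By (\ref{standard}), this is the assertion for the monomials that involve $\bx$. For the other non-constant monomials, the assertion is that $\sum_{j=1}^N\bV_j=\bzero$ and $\sum_{j=1}^N\bV_j\bV_j'=N\bI_q$, which holds by the definitions of $\bar\bY$ and $\bS$. For constants it is trivial.
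\end{proof}

\begin{remark}
Suppose that $\bY$ is replaced by $\bs H\bY+\bs k$ and $\bX$ by $\bs M\bX+\bs K\bY+\bs m$, with $\bs H$ and $\bs M$ nonsingular. Then $\be_j$ becomes $\bs M\be_j$ and $\bY_j-\bar\bY$ becomes $\bs H(\bY_j-\bar\bY)$, so $\|\bU_j\|$ and $\|\bV_j\|$ do not change. Thus (\ref{bresid}) also yields the invariance property in Theorem 3.1 of YRR, by which every population with nonsingular covariance matrix can be standardized as in (\ref{standard}).
\end{remark}

\section{The non-null and null limiting distributions of \texorpdfstring{$\boldsymbol{b_{2,p,q}}$}{b2pq}}
\label{distributions}

Following YRR, introduce the moments
\begin{align*}
\bXi&=E(\|\bZ\|^2\bZ\bZ'), & \bTheta&=E(\|\bZ\|^2\bZ),\\
\bXi^*&=E(\|\bY\|^2\bY\bY'), & \bTheta^*&=E(\|\bY\|^2\bY).
\end{align*}
With subscripts denoting blocks conformable to $\binom{\bX}{\bY}$, let
\begin{equation}
\label{tilde}
\tXi=\begin{pmatrix}c_1\bXi_{11}&c_1\bXi_{12}\\ c_1\bXi_{21}&c_1\tau\bXi_{22}+c_2\bartau\bXi^*\end{pmatrix},
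\qquad
\tTheta=\binom{c_1\bTheta_1}{c_1\tau\bTheta_2+c_2\bartau\bTheta^*}.
\end{equation}
We define two polynomials, on $\mathbb R^d$ and $\mathbb R^q$ respectively,
\begin{equation}
\label{fg}
\begin{aligned}
f(\bz)&=c_1\|\bz\|^4-2\bz'\tXi\bz-4\bz'\tTheta,\\
g(\by)&=c_2\|\by\|^4-2\by'\tXi_{22}\by-4\by'\tTheta_2,
\end{aligned}
\end{equation}
and we set
\begin{equation}
\label{nusigma}
\nu=c_1\tau E\|\bZ\|^4+c_2\bartau E\|\bY\|^4,\qquad
\sigma^2=\tau\Var f(\bZ)+\bartau\Var g(\bY).
\end{equation}
These are the constants in equations (4.8) and (4.9) of YRR. Indeed, by (\ref{standard}),
\begin{align*}
\Var f(\bZ)={}&c_1^2\Var\|\bZ\|^4+4\Var(\bZ'\tXi\bZ)+16\,\tTheta'\tTheta
-4c_1\Cov(\|\bZ\|^4,\bZ'\tXi\bZ)\\
&-8c_1E(\|\bZ\|^4\bZ')\tTheta+16\,E\big((\bZ'\tXi\bZ)\bZ'\big)\tTheta,
\end{align*}
and $\Var g(\bY)$ is the same expression in $c_2$, $\bY$, $\tXi_{22}$, and $\tTheta_2$.

\begin{theorem}
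\label{main}
Assume (\ref{standard}), let $c_1$ and $c_2$ be bounded, and let $n,N\to\infty$ so that $n/N\to\delta\in(0,1)$. Then
\begin{equation}
\label{linear}
N(b_{2,p,q}-\nu)=\sum_{j=1}^n\big(f(\bZ_j)-Ef(\bZ)\big)+\sum_{j=n+1}^N\big(g(\bY_j)-Eg(\bY)\big)+O_p(1).
\end{equation}
If $\sigma$ is bounded away from zero, or more generally if $N\sigma^2\to\infty$, then
\begin{equation}
\label{clt}
N^{1/2}(b_{2,p,q}-\nu)/\sigma\toD N(0,1).
\end{equation}
If $\sigma\to0$, then $N^{1/2}(b_{2,p,q}-\nu)\to0$ in probability.
\end{theorem}

We prove the theorem in Appendix \ref{proofs}, where we also deduce its specialization to the null hypothesis.

\begin{corollary}
\label{null}
Let $\bZ\sim N_d(\bzero,\bI_d)$, and put $\kappa=c_1(d+2)-c_2(q+2)$. As $n,N\to\infty$ with $n/N\to\delta\in(0,1)$, the limit (\ref{clt}) holds with
\begin{equation}
\label{nullvar}
\begin{aligned}
\nu&=c_1\tau\,d(d+2)+c_2\bartau\,q(q+2),\\
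\sigma^2&=8\big\{c_1^2\tau\,d(d+2)+c_2^2\bartau\,q(q+2)+\tau\bartau q\kappa^2\big\}.
\end{aligned}
\end{equation}
\end{corollary}

\begin{remark}
\label{degenerate}
Theorem 4.1 of YRR is the statement (\ref{clt}). No condition on $\sigma$ is written there, but the proof divides an $o_p(1)$ remainder by $\sigma$ and so presupposes that $\sigma$ is bounded away from zero. Theorem \ref{main} covers that case and more. Some condition is indispensable. If the coordinates of $\bZ$ are independent fair signs, then $\tXi$ is diagonal, $\tTheta=\bzero$, and $\sigma=0$. Moreover, Appendix \ref{example} shows that (\ref{clt}) can fail even when $\sigma>0$ for every $N$.

The condition is nearly always automatic. By (\ref{fg}), $\sigma^2\ge\tau c_1^2\rho^2$, where $\rho$ is the $L^2$ distance from $\|\bZ\|^4$ to the polynomials in $\bZ$ of degree at most two. This distance is positive unless $\bZ$ is concentrated on a quartic surface; in particular, it is positive whenever $\bZ$ has a density.
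\end{remark}

\subsection{Application to the cholesterol example}

For the Pennsylvania cholesterol data, YRR have $p=1$, $q=2$, $n=19$, $N=28$, and $(c_1,c_2)=(\tau,\bartau)$, and they report that $b_{2,1,2}=5.8623$. Formula (\ref{nullvar}) gives $\nu=7.7334$ and $\sigma^2=55.11$. Their own formula (4.12) gives the same variance, although the value printed in their preprint is $181.1658$. Taking their value of $b_{2,1,2}$ as given, we obtain a standardized statistic of $-1.33$ and an approximate two-sided $P$-value of $0.18$. Their conclusion that normality is not rejected at the 5\% level is unaffected.

\bigskip\bigskip

{
\noindent{\bf\Large References}
\medskip
\parskip=3pt
\parindent=0pt

Anderson, T.~W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. {\it J. Amer. Statist. Assoc.}, {\bf 52}, 200--203.

Bontemps, C. (2019). Moment-based tests under parameter uncertainty. {\it Rev. Econom. Statist.}, {\bf 101}, 146--159.

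Bontemps, C., and Meddahi, N. (2005). Testing normality: A GMM approach. {\it J. Econometrics}, {\bf 124}, 149--186.

Chang, W.-Y., and Richards, D.~St.~P. (2009). Finite-sample inference with monotone incomplete multivariate normal data, I. {\it J. Multivariate Anal.}, {\bf 100}, 1883--1899.

Gaigall, D., and W\"ubbolding, P. (2026). A BHEP test for multivariate normality on incomplete data. Preprint, arXiv:2607.03335.

Henze, N. (1994). On Mardia's kurtosis test for multivariate normality. {\it Commun. Statist. -- Theory \& Methods}, {\bf 23}, 1031--1045.

Klar, B. (2002). A treatment of multivariate skewness, kurtosis, and related statistics. {\it J. Multivariate Anal.}, {\bf 83}, 141--165.

Kurita, E., and Seo, T. (2022). Multivariate normality test based on kurtosis with two-step monotone missing data. {\it J. Multivariate Anal.}, {\bf 188}, 104824.

Little, R.~J.~A., and Rubin, D.~B. (2002). {\sl Statistical Analysis with Missing Data} (second edition). Wiley, Hoboken, NJ.

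Mardia, K.~V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In {\sl Probability and Statistics: The Harald Cram\'er Volume} (U. Grenander, ed.), 213--234. Wiley, New York.

Randles, R.~H. (1982). On the asymptotic normality of statistics with estimated parameters. {\it Ann. Statist.}, {\bf 10}, 462--474.

Yamada, T., Romer, M.~M., and Richards, D.~St.~P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. Our citations of specific statements refer to the preprint, arXiv:1411.7060.
\par}

\appendix

\section{The limiting distribution of \texorpdfstring{$\boldsymbol{b_{2,p,q}}$}{b2pq}}
\label{proofs}

\subsection{The proof of Theorem \ref{main}}

Let $\btheta=(\ba,\bC)$ range over the pairs
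$$
\ba=\binom{\ba_1}{\ba_2}\in\mathbb R^d,\qquad
\bC=\begin{pmatrix}\bC_{11}&\bC_{12}\\ \bzero&\bC_{22}\end{pmatrix}\in\mathbb R^{d\times d},
$$
and define the random polynomial
$$
F(\btheta)=\sum_{j=1}^n f(\bZ_j+\ba+\bC\bZ_j)+\sum_{j=n+1}^N g(\bY_j+\ba_2+\bC_{22}\bY_j).
$$
The two sums in (\ref{linear}) add up to $T=F(\bzero)-EF(\bzero)$, which has variance $N\sigma^2$.

\medskip\noindent{\it Step 1: An exact formula.}
Let $\thetahat=(-\bL^{-1}\muhat,\,\bL^{-1}-\bI_d)$. By (\ref{L}), $\bL^{-1}$ is block upper triangular with lower right block $\bS^{-1/2}$, and
$$
F(\thetahat)=\sum_{j=1}^n f(\bW_j)+\sum_{j=n+1}^N g(\bV_j).
$$
By (\ref{bresid}), the quartic terms of $f$ and $g$ contribute $Nb_{2,p,q}$ to $F(\thetahat)$, and they contribute $N\nu$ to $EF(\bzero)$. By Lemma \ref{exact} with $h(\bz)=2\bz'\tXi\bz+4\bz'\tTheta$, the remaining terms contribute equally to $F(\thetahat)$ and to $EF(\bzero)$. Hence
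\begin{equation}
\label{key}
N(b_{2,p,q}-\nu)=F(\thetahat)-EF(\bzero)=T+\big(F(\thetahat)-F(\bzero)\big).
\end{equation}

\noindent{\it Step 2: The linear coefficients of $F$ have mean zero.}
Since $\tXi$ is symmetric,
$$
\tfrac14\nabla f(\bz)=c_1\|\bz\|^2\bz-\tXi\bz-\tTheta,\qquad
\tfrac14\nabla g(\by)=c_2\|\by\|^2\by-\tXi_{22}\by-\tTheta_2.
$$
By (\ref{standard}), therefore,
\begin{align*}
\tfrac14E\nabla f(\bZ)&=c_1\bTheta-\tTheta, &
\tfrac14E\big(\nabla f(\bZ)\bZ'\big)&=c_1\bXi-\tXi,\\
\tfrac14E\nabla g(\bY)&=c_2\bTheta^*-\tTheta_2, &
\tfrac14E\big(\nabla g(\bY)\bY'\big)&=c_2\bXi^*-\tXi_{22}.
\end{align*}
As $\tau+\bartau=1$, the derivatives of $F/(4N)$ at $\bzero$ with respect to the blocks of $\btheta$ have the following means:
\begin{align*}
\ba_1&:\ \tau(c_1\bTheta_1-\tTheta_1), &
\bC_{1k}&:\ \tau(c_1\bXi_{1k}-\tXi_{1k}),\quad k=1,2,\\
\ba_2&:\ c_1\tau\bTheta_2+c_2\bartau\bTheta^*-\tTheta_2, &
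\bC_{22}&:\ c_1\tau\bXi_{22}+c_2\bartau\bXi^*-\tXi_{22}.
\end{align*}
The definition (\ref{tilde}) says precisely that these all vanish.

\medskip\noindent{\it Step 3: The remainder in (\ref{key}) is $O_p(1)$.}
The estimator $\thetahat$ is a fixed function of the first and second sample moments of $\bZ_1,\ldots,\bZ_n$ and of $\bY_1,\ldots,\bY_N$. This function is smooth near the population moments. It vanishes at them, because there $\muhat=\bzero$ and $\bL=\bI_d$. By Chebyshev's inequality and $n/N\to\delta>0$, the sample moments are within $O_p(N^{-1/2})$ of the population moments. Thus $\thetahat=O_p(N^{-1/2})$.

The polynomial $F$ has degree at most four in $\btheta$. Each of its coefficients is a sum of $N$ independent terms, and each term is a polynomial of degree at most four, with bounded coefficients, in a single observation. Since $E\|\bZ\|^8<\infty$, each coefficient of $F$ has mean $O(N)$ and variance $O(N)$. So every coefficient is $O_p(N)$ and, by Step 2, the linear ones are $O_p(N^{1/2})$. Separating the linear terms from those of higher degree, we obtain
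$$
F(\thetahat)-F(\bzero)=O_p(N^{1/2})\,O_p(N^{-1/2})+O_p(N)\,O_p(N^{-1})=O_p(1).
$$
This proves (\ref{linear}). Since $\Var(N^{-1/2}T)=\sigma^2$, it also proves the last assertion of the theorem.

\medskip\noindent{\it Step 4: Normality of $T$.}
Suppose that $N\sigma^2\to\infty$. By (\ref{linear}), it suffices to show that $T/(N^{1/2}\sigma)\toD N(0,1)$. Because $f$ and $g$ vary with $N$, we express them in fixed bases. Let the entries of $\bs\psi(\bZ)$ be an $L^2$-orthonormal basis for the mean-zero polynomials in $\bZ$ of degree at most four, and let $\bs\phi(\bY)$ be such a basis for $\bY$. Almost surely, $f(\bZ)-Ef(\bZ)=\bs\alpha'\bs\psi(\bZ)$ and $g(\bY)-Eg(\bY)=\bs\beta'\bs\phi(\bY)$ for some non-random $\bs\alpha$ and $\bs\beta$. Then $T/(N^{1/2}\sigma)=\bu'\bG$, where
$$
\bu=\frac1\sigma\binom{\tau^{1/2}\bs\alpha}{\bartau^{1/2}\bs\beta},\qquad
\bG=\begin{pmatrix}n^{-1/2}\sum_{j\le n}\bs\psi(\bZ_j)\\[3pt] (N-n)^{-1/2}\sum_{j>n}\bs\phi(\bY_j)\end{pmatrix}.
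$$
By (\ref{nusigma}), $\bu$ is a unit vector. By the Central Limit Theorem, applied to its two independent blocks, $\bG$ converges in law to a standard normal vector. Every subsequence has a further subsequence along which $\bu$ converges to a unit vector, and along it $\bu'\bG\toD N(0,1)$. This proves (\ref{clt}). \qed

\subsection{The proof of Corollary \ref{null}}

For $Q\sim\chi^2_k$ we have $EQ^m=k(k+2)\cdots(k+2m-2)$. This gives the value of $\nu$, and also
$$
\Var Q=2k,\qquad \Cov(Q^2,Q)=4k(k+2),\qquad \Var Q^2=8k(k+2)(k+3).
$$
It follows that $\ell_k(Q)=Q^2-2(k+2)Q$ is uncorrelated with $Q$ and has variance $8k(k+2)$.

By orthogonal invariance, $\tTheta=\bzero$, $\bXi=(d+2)\bI_d$, and $\bXi^*=(q+2)\bI_q$. Hence $\tXi_{22}=\big(c_1(d+2)-\bartau\kappa\big)\bI_q=\big(c_2(q+2)+\tau\kappa\big)\bI_q$, and
$$
f(\bZ)=c_1\ell_d(\|\bZ\|^2)+2\bartau\kappa\|\bY\|^2,\qquad
g(\bY)=c_2\ell_q(\|\bY\|^2)-2\tau\kappa\|\bY\|^2.
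$$
The covariances of $\ell_d(\|\bZ\|^2)$ with the $d$ squared coordinates of $\bZ$ are equal and sum to zero, so each is zero. In both formulas the two summands are therefore uncorrelated, and
$$
\Var f(\bZ)=8c_1^2d(d+2)+8q\bartau^2\kappa^2,\qquad
\Var g(\bY)=8c_2^2q(q+2)+8q\tau^2\kappa^2.
$$
Substitution in (\ref{nusigma}) yields (\ref{nullvar}). Finally, the ratio in (\ref{clt}) is unchanged when both weights are divided by $c_1+c_2$. After this rescaling $\sigma$ is bounded away from zero, so Theorem \ref{main} applies. \qed

\section{A nearly degenerate example}
\label{example}

We show that (\ref{clt}) can fail under the hypotheses written in YRR, even though $\sigma>0$ for all $N$. Let $p=q=1$. Let $Y^2$ equal $2$ or $2/3$ with probabilities $1/4$ and $3/4$, let $X^2=2-Y^2$, and give $X$ and $Y$ fair signs, independent of each other and of $Y^2$. Then (\ref{standard}) holds, $\bXi=2\bI_2$, $\Xi^*=EY^4=4/3$, $\tTheta=\bzero$, and $3Y^4-8Y^2=-4$.

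Take $N=2n$, $c_1=2+\varepsilon$, and $c_2=3$, where $\varepsilon=1/N$. Then $\tXi$ is diagonal with entries $4+2\varepsilon$ and $4+\varepsilon$. Up to additive constants, $f(\bZ)=2\varepsilon Y^2$ and $g(Y)=-2\varepsilon Y^2$ almost surely, so $\sigma^2=4/(3N^2)>0$. If (\ref{clt}) held, then $N(b_{2,1,1}-\nu)$ would tend to zero in probability.

Here $T=o_p(1)$, and by Step 3 the terms of $F(\thetahat)$ of degree three and four are $O_p(N^{-1/2})$. Thus (\ref{key}) gives
$$
N(b_{2,1,1}-\nu)=\nabla F(\bzero)'\thetahat+\tfrac12\thetahat'\nabla^2F(\bzero)\thetahat+o_p(1),
$$
where $\btheta$ is regarded as a vector and $N^{-1}\nabla^2F(\bzero)$ converges in probability to a constant matrix. Up to $o_p(1)$, the incomplete observations contribute
$$
\Gamma_N=N^{-1/2}\sum_{j>n}(12Y_j^3-16Y_j)
$$
to $N^{-1/2}\partial F(\bzero)/\partial a_2$. The rest of $N^{-1/2}\nabla F(\bzero)$ is, up to $o_p(1)$, a fixed linear function of centered and normalized sums of monomials in $\bZ_j$, $j\le n$, and of $Y_j$, $Y_j^2$, $Y_j^4$, $j>n$. By the delta method, so is $N^{1/2}\thetahat$.

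Now $12Y^3-16Y$ has mean zero and positive variance, and it is uncorrelated with $Y$, $Y^2$, and $Y^4$. The Central Limit Theorem therefore gives
$$
N(b_{2,1,1}-\nu)\toD\Gamma\xi+\eta.
$$
Here $\xi\sim N(0,1)$ is the limit of $N^{1/2}\widehat a_2=-N^{1/2}S^{-1/2}\bar Y$, the variable $\eta$ collects the other terms, and the limit $\Gamma$ of $\Gamma_N$ is a non-degenerate normal variable independent of $(\xi,\eta)$. Conditioning on $(\xi,\eta)$ shows that $\Gamma\xi+\eta\ne0$ almost surely, so (\ref{clt}) fails.

\end{document}
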